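# A short proof of generalization for Hamiltonian algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Maurer's generalization theorem for stochastic algorithms with a subgaussian Hamiltonian. After the Hamiltonian is centered, Jensen's and Hölder's inequalities remove the partition function, and no concentration result for its logarithm is needed. One calculation covers bounded differences, subgaussian hypotheses and hypothesis-dependent scales, with the same or smaller constants.

## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)\sim\mu^n$ be a sample and $\mathcal H$ a class of loss functions. A Hamiltonian algorithm draws $h\in\mathcal H$ from the distribution

$$dQ_{\mathbf X}(h)=\frac{e^{H(h,\mathbf X)}\,d\pi(h)}{Z(\mathbf X)},\qquad Z(\mathbf X)=\int_{\mathcal H}e^{H(h,\mathbf X)}d\pi(h).\tag{1}$$

We want to control the generalization gap $\Delta(h,\mathbf X)=\mathbb E[h(X)]-\frac1n\sum_i h(X_i)$ of this single draw. Write $\mathbb E_Q$ for the joint expectation in $\mathbf X$ and $h$.

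The main theorem of Maurer (2024), cited below as [M], has two forms. In the general form [M, Theorem 3.8], each $h(X)$ is $\rho(h)$-subgaussian and $H$ is $\sigma$-subgaussian in each data point. With $\hat\rho=\sup_h\rho(h)$, it states that

$$\ln\mathbb E_Q\big[e^{\lambda\Delta}\big]\le\tfrac12\big(\lambda\hat\rho/\sqrt n+2\sqrt n\,\sigma\big)^2\qquad(\lambda>0),\tag{2}$$

and that each of the bounds

$$\Delta\le\hat\rho\left(2\sigma+\sqrt{\frac{2\ln(1/\delta)}n}\right),\qquad \Delta\le\rho(h)\left(\sqrt{32}\,\sigma+\sqrt{\frac{4\ln(1/\delta)}n}\right)\tag{3}$$

holds with probability at least $1-\delta$. (The printed version of (2) omits a necessary supremum, see Appendix B.) In the other form [M, Theorem 3.4], the losses lie in $[0,b]$, the Hamiltonian has differences bounded by $c$, and the corresponding conclusions are

$$\ln\mathbb E_Q\big[e^{\lambda\Delta}\big]\le\frac n8\left(\frac{\lambda b}n+2c\right)^2,\qquad \Delta\le b\left(c+\sqrt{\frac{\ln(1/\delta)}{2n}}\right).\tag{4}$$

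The obstacle is the partition function $Z$. The proof in [M] first reduces the problem to concentration of the log-density $H-\ln Z$. It then shows that $\ln Z$ concentrates about its mean, using one lemma for bounded differences and a longer one, with an independent copy of the sample, for the subgaussian case. The second bound in (3) takes a further argument. We know of no other proof of the general theorem. The later papers of Maurer (2025) and Maurer, Mirzaei and Pontil (2025) concern low temperatures. With bounded differences, (1) is the exponential mechanism of McSherry and Talwar (2007), so methods from differential privacy also apply (Jung et al. 2019, Steinke et al. 2023), but they rely on worst-case stability.

We instead multiply by $Z$, which cancels it, and pay with a negative moment of $Z$, which Jensen's inequality bounds at once. The ingredients are known:

* Our reference measure is the distribution-dependent Gibbs prior of Catoni (2007) and Lever et al. (2013).
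* That measure and the Jensen bound (6) below both occur inside the proof of the lemma on $\ln Z$ in [M, Appendix A.5], which is the closest earlier argument.
* Cancelling a density before taking moments is the basic step of disintegrated PAC-Bayes bounds (Catoni 2007, Rivasplata et al. 2020).
* Hölder's inequality serves as a change of measure in Bégin et al. (2016) and Esposito et al. (2019).

Our contribution is the way these are combined, which gives the following.

* One proof of (2), (3) and (4), whose core is three displayed lines. It replaces the reduction to the log-density, both lemmas on $\ln Z$, and the separate treatment of $\rho(h)$.
* A single bound stronger than both inequalities in (3), namely the first with $\rho(h)$ in place of $\hat\rho$. The constant in its term $2\sigma$ is optimal. This constant is stated in [M], but the calculation there does not reach it (Appendix B).

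## 2 Notation and Preliminaries

The data space $\mathcal X$ carries a probability measure $\mu$, and $\mathbb E$ is expectation in $X\sim\mu$ or $\mathbf X\sim\mu^n$. Members of $\mathcal H$ are functions $h:\mathcal X\to[0,\infty)$. We set $L(h)=\mathbb E[h(X)]$ and $\hat L(h,\mathbf X)=\frac1n\sum_ih(X_i)$. All functions are assumed measurable and $\delta\in(0,1)$. Probabilities refer to the joint draw of $\mathbf X\sim\mu^n$ and $h\sim Q_{\mathbf X}$.

An integrable variable $Y$ is *$\sigma$-subgaussian* if $\mathbb E[e^{\lambda(Y-\mathbb EY)}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. A function $f$ on $\mathcal X^n$ is *$\sigma$-subgaussian in each argument* if $f(x_1,\dots,x_{k-1},X,x_{k+1},\dots,x_n)$ is $\sigma$-subgaussian for all $k$ and $\mathbf x$. It has *differences bounded by $c$* if changing one argument changes its value by at most $c$.

### 2.1 Hamiltonian algorithms

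In (1), $\pi$ is any nonnegative measure and $0<Z(\mathbf x)<\infty$. Where [M] assumes exponential moments of all orders, we only assume that $H(h,\mathbf X)$ and $Z(\mathbf X)$ are integrable.

Let $m(h)=\mathbb E[H(h,\mathbf X)]$ and $N=\int e^m d\pi$. By Jensen's inequality $0<N\le\mathbb E[Z]<\infty$. Replacing $H$ by $H-m$ and $d\pi$ by $e^md\pi/N$ changes neither $Q$ nor any subgaussian or bounded-difference property of $H$. So from now on

> $\pi$ is a probability measure, and $\mathbb E[H(h,\mathbf X)]=0$ for every $h$.

We use two facts about the partition function $Z$ of this centered pair. By (1), for any function $F$ on $\mathcal H\times\mathcal X^n$,

$$\mathbb E_Q\big[Ze^{F}\big]=\int\mathbb E\big[e^{F(h,\mathbf X)+H(h,\mathbf X)}\big]d\pi(h).\tag{5}$$

By Jensen's inequality, for $a>0$,

$$Z(\mathbf x)^{-a}\le\int e^{-aH(h,\mathbf x)}d\pi(h).\tag{6}$$

## 3 Main results

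The following proposition says that drawing $h$ from $Q_{\mathbf X}$, instead of fixing it in advance, only shifts a subgaussian bound by a constant.

**Proposition 3.1.** *Let $\tau>0$. Suppose that for every $h$ the variable $H(h,\mathbf X)$ is $\tau$-subgaussian and $\mathbb E[e^{\lambda F(h,\mathbf X)}]\le e^{\lambda^2/2}$ for all $\lambda>0$. Then*

*(i) $\ln\mathbb E_Q[e^{\lambda F}]\le\lambda^2/2+2\tau\lambda$ for all $\lambda>0$.*

*(ii) With probability at least $1-\delta$ we have $F(h,\mathbf X)\le2\tau+\sqrt{2\ln(1/\delta)}$.*

*Proof.* Let $t=\lambda+\tau$. The function $tF+H$ is a convex combination of $(t+\tau)F$ and $(t+\tau)H/\tau$. For fixed $h$, the exponential of either has expectation at most $e^{(t+\tau)^2/2}$. So (5) and convexity give

$$\mathbb E_Q\big[Ze^{tF}\big]\le e^{(t+\tau)^2/2}=e^{\lambda^2/2+2\tau t}.$$

From (6),

$$\mathbb E_Q\big[Z^{-\lambda/\tau}\big]\le\int\mathbb E\big[e^{-\lambda H(h,\mathbf X)/\tau}\big]d\pi(h)\le e^{\lambda^2/2}.$$

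Since $\lambda/t+\tau/t=1$, Hölder's inequality yields

$$\mathbb E_Q\big[e^{\lambda F}\big]=\mathbb E_Q\Big[\big(Ze^{tF}\big)^{\lambda/t}\big(Z^{-\lambda/\tau}\big)^{\tau/t}\Big]\le e^{\lambda^2/2+2\tau\lambda}.$$

This is (i). Markov's inequality now gives $\Pr\{F>2\tau+\lambda\}\le e^{-\lambda^2/2}$, which is (ii). ∎

To check the assumptions we use the classical estimate behind McDiarmid's inequality, as does [M]. Appendix A.1 recalls its proof.

**Lemma 3.2.** *If $f$ is integrable and $\sigma$-subgaussian in each argument, then $f(\mathbf X)$ is $\sigma\sqrt n$-subgaussian. This applies with $\sigma=c/2$ if $f$ has differences bounded by $c$.*

Both forms of the main theorem now follow by substitution.

### 3.1 Bounded differences

**Theorem 3.3.** *Suppose that every $h$ has values in $[0,b]$ and every $H(h,\cdot)$ has differences bounded by $c$. Then*

*(i) $\ln\mathbb E_Q[e^{\lambda\Delta}]\le\lambda^2b^2/(8n)+\lambda bc/2$ for all $\lambda>0$.*

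*(ii) With probability at least $1-\delta$,*

$$\Delta(h,\mathbf X)\le b\left(\frac c2+\sqrt{\frac{\ln(1/\delta)}{2n}}\right).$$

*Proof.* The differences of $\Delta(h,\cdot)$ are bounded by $b/n$, and its mean is zero. By Lemma 3.2, Proposition 3.1 applies with $F=2\sqrt n\,\Delta/b$ and $\tau=c\sqrt n/2$. For (i), rescale $\lambda$ by $b/(2\sqrt n)$. ∎

This implies (4): the moment bound is smaller by $nc^2/2$, and in the tail bound $c$ is halved.

If the constants in (4) suffice, even Hölder's inequality can be dropped. By (5), and (6) with $a=1$,

$$\mathbb E_Q\big[e^{\lambda\Delta}\big]\le\iint\mathbb E\big[e^{\lambda\Delta(h,\mathbf X)+H(h,\mathbf X)-H(g,\mathbf X)}\big]d\pi(g)\,d\pi(h)\le e^{\frac n8(\lambda b/n+2c)^2},$$

because the exponent has mean zero and differences bounded by $\lambda b/n+2c$.

The method also gives the two refinements [M, Theorem 3.5 and Corollary 3.7], again with smaller constants. The proof is in Appendix A.2.

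**Theorem 3.4.** *Under the conditions of Theorem 3.3, let $v(h)$ be the variance of $h(X)$, $K=c^2/2+\ln(1/\delta)/n$ and $K'=c^2+\ln(1/\delta)/n$. Each of the following holds with probability at least $1-\delta$.*

*(i) $\Delta(h,\mathbf X)\le2\sqrt{v(h)K}+\frac23bK$.*

*(ii) $\Delta(h,\mathbf X)\le\sqrt{3\hat L(h,\mathbf X)\,bK'}+3bK'$.*

### 3.2 Subgaussian hypotheses

**Theorem 3.5.** *Suppose that for every $h$ the variable $h(X)$ is $\rho(h)$-subgaussian, with $\rho(h)>0$, and that $H(h,\cdot)$ is $\sigma$-subgaussian in each argument. Then*

*(i) $\ln\mathbb E_Q\big[e^{\lambda\Delta/\rho(h)}\big]\le\lambda^2/(2n)+2\sigma\lambda$ for all $\lambda>0$.*

*(ii) With probability at least $1-\delta$,*

$$\Delta(h,\mathbf X)\le\rho(h)\left(2\sigma+\sqrt{\frac{2\ln(1/\delta)}n}\right).$$

*Proof.* The function $\Delta(h,\cdot)$ is $\rho(h)/n$-subgaussian in each argument, and its mean is zero. By Lemma 3.2, Proposition 3.1 applies with $F=\sqrt n\,\Delta/\rho(h)$ and $\tau=\sigma\sqrt n$. For (i), rescale $\lambda$ by $1/\sqrt n$. ∎

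Part (ii) implies both bounds in (3). If $\hat\rho<\infty$, we may take $\rho(h)\equiv\hat\rho$ in part (i) and obtain

$$\ln\mathbb E_Q\big[e^{\lambda\Delta}\big]\le\frac{\lambda^2\hat\rho^2}{2n}+2\lambda\hat\rho\sigma,$$

which is smaller than (2) by $2n\sigma^2$. This completes the proof of the main theorem.

## 4 Application to the Gibbs algorithm

The Gibbs Hamiltonian $-\beta\hat L$ is $\beta\hat\rho/n$-subgaussian in each argument. By Theorem 3.5, with probability at least $1-\delta$,

$$\Delta(h,\mathbf X)\le\frac{2\hat\rho^2\beta}n+\hat\rho\sqrt{\frac{2\ln(1/\delta)}n}.$$

The first term is the bound on the expected gap of Aminian et al. (2022, Theorem 5 with $C_I=0$). The second is the usual deviation bound for one fixed hypothesis. For losses in $[0,1]$ the sum is $\beta/(2n)+\sqrt{\ln(1/\delta)/(2n)}$.

This algorithm also shows that $2\sigma$ in Theorem 3.5 (ii) cannot be replaced by $C\sigma$ with $C<2$. Take $n=1$, $\mu$ uniform on $\{1,\dots,d\}$, and $\pi$ uniform on the functions $h_j(x)=1\{x\ne j\}$. With $\beta=\ln(2d)$ the algorithm returns $h_X$ with probability at least $2/3$, and then $\Delta=1-1/d$.

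A Bernoulli variable with mean $p\ne1/2$ is $\rho$-subgaussian for $\rho^2=(1-2p)/\big(2\ln\frac{1-p}p\big)$ (Kearns and Saul 1998, Berend and Kontorovich 2013). So we may take $\rho^2=1/(2\ln(d-1))$ and $\sigma=\beta\rho$. As $d\to\infty$ we have $\rho\to0$ and $\rho\sigma\to1/2$. For $\delta=1/2$ the bound with constant $C$ therefore tends to $C/2$, while the gap tends to $1$.

## 5 Conclusion and future directions

Generalization of Hamiltonian algorithms follows from one negative moment of the partition function. Proposition 3.1 makes no use of independence, so it can be applied to dependent data whenever a substitute for Lemma 3.2 is available.

We have not treated the application to Gaussian randomization [M, Theorem 4.1], which has its own proof because the subgaussian parameter of $H(h,\mathbf X)$ is then in general unbounded in $h$. Facts (5) and (6) involve only averages over $h$, so they may be useful there too.

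## References

* G. Aminian, Y. Bu, L. Toni, M. Rodrigues and G. Wornell. Information-theoretic characterizations of generalization error for the Gibbs algorithm. arXiv:2210.09864, 2022.
* L. Bégin, P. Germain, F. Laviolette and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. *AISTATS*, 2016.
* D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability* 18, 2013.
* S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
* O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. arXiv:0712.0248, 2007.
* A. R. Esposito, M. Gastpar and I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. arXiv:1912.01439, 2019.
* C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. arXiv:1909.03577, 2019.
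* M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
* G. Lever, F. Laviolette and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science* 473, 2013.
* [M] A. Maurer. Generalization of Hamiltonian algorithms. *NeurIPS*, 2024. Our numbering and comments refer to the preprint arXiv:2405.14469 of May 2024.
* A. Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.
* A. Maurer, E. Mirzaei and M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. arXiv:2510.06028, 2025.
* F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
* O. Rivasplata, I. Kuzborskij, C. Szepesvári and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.
* T. Steinke, M. Nasr and M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

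## A Remaining proofs of Section 3

### A.1 Proof of Lemma 3.2

Let $\mathbb E_k$ integrate over $X_k$ alone, and let $\mathcal F_k$ be generated by $X_1,\dots,X_k$. By independence $f-\mathbb Ef=\sum_kd_k$, where $d_k=\mathbb E[f-\mathbb E_kf\mid\mathcal F_k]$. Jensen's inequality gives

$$\mathbb E\big[e^{\lambda d_k}\mid\mathcal F_{k-1}\big]\le\mathbb E\big[\mathbb E_ke^{\lambda(f-\mathbb E_kf)}\mid\mathcal F_{k-1}\big]\le e^{\lambda^2\sigma^2/2}.$$

Applying this for $k=n,\dots,1$ proves the first claim. The second is Hoeffding's lemma: a variable with values in an interval of length $c$ is $c/2$-subgaussian (Boucheron et al. 2013, Lemma 2.2). ∎

### A.2 Proof of Theorem 3.4

As before, $H(h,\mathbf X)$ is $\tau$-subgaussian with $\tau=c\sqrt n/2$.

(i) Following [M], we let the Chernoff parameter depend on $h$. Write $v=v(h)$ and set

$$s=\frac2{2b/3+\sqrt{v/K}},\qquad F=\frac{ns}2\big(\Delta-\sqrt{vK}\big).$$

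If $v>0$, then $s<3/b$. Expanding the exponential, and using $|L(h)-h(X)|\le b$ and $k!\ge2\cdot3^{k-2}$, gives Bernstein's estimate

$$\ln\mathbb E\big[e^{s(L(h)-h(X))}\big]\le\frac{s^2v}{2(1-bs/3)}=s\sqrt{vK}.$$

Hence $\mathbb E[e^{2F(h,\mathbf X)}]\le1$, which also holds if $v=0$. By (5) and Hölder's inequality,

$$\mathbb E_Q\big[Ze^{3F/2}\big]\le\int\mathbb E\big[e^{2F}\big]^{3/4}\,\mathbb E\big[e^{4H}\big]^{1/4}d\pi\le e^{2\tau^2}.$$

By (6) also $\mathbb E_Q[Z^{-2}]\le e^{2\tau^2}$. Since $e^F=(Ze^{3F/2})^{2/3}(Z^{-2})^{1/3}$, Hölder's inequality gives $\mathbb E_Q[e^F]\le e^{2\tau^2}$. So with probability at least $1-\delta$ we have $F\le2\tau^2+\ln(1/\delta)=nK$, which rearranges to (i).

(ii) For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$. Together with $h^2\le bh$ this gives $\mathbb E[e^{s(L(h)-h(X))}]\le e^{s^2bL(h)/2}$ for $s>0$. Proposition 3.1 therefore applies to $F=\Delta\sqrt{n/(bL(h))}$, with $F=0$ where $L(h)=0$. With probability at least $1-\delta$,

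$$\Delta\le\sqrt{bL(h)}\left(c+\sqrt{2\ln(1/\delta)/n}\right)\le\sqrt{3bK'(\hat L+\Delta)},$$

where the second step is the Cauchy–Schwarz inequality. Finally, for $B,C\ge0$ the inequality $x\le\sqrt{Bx+C}$ implies $x\le B+\sqrt C$. ∎

## B The printed form of the original statements

Nothing above depends on this appendix. In [M] the moment bounds (2) and (4) are printed as chains with the auxiliary middle term

$$\psi_F(h)=\ln\mathbb E\big[e^{F+H_Q-\mathbb E[H_Q]}\big],\qquad H_Q=H-\ln Z,\quad F=\lambda\Delta.$$

**Bounded differences.** Here the chain is correct, for the reasons given in [M]. Centering $H_Q$ as in Section 2.1 produces a constant partition function $1/N\ge1$, so (5) gives $\ln\mathbb E_Q[e^F]\le\sup_h\psi_F(h)$. This is [M, Proposition 3.1 (i)]. Changing one data point changes $Z$ by a factor of at most $e^c$, so Lemma 3.2 gives $\psi_{\lambda\Delta}(h)\le\frac n8(\lambda b/n+2c)^2$.

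**Subgaussian hypotheses.** The chain in [M, Theorem 3.8 (i)] reads, for every $h$,

$$\ln\mathbb E_Q\big[e^{\lambda\Delta}\big]\le\psi_{\lambda\Delta}(h)\le\tfrac12\big(\lambda\rho(h)/\sqrt n+2\sqrt n\sigma\big)^2.$$

Neither link holds as printed, which is why we read the statement as (2).

The first link needs a supremum over $h$. Take $H=0$ and $\pi$ uniform on one constant hypothesis and one of positive variance. The left side is positive, but $\psi_{\lambda\Delta}$ vanishes at the constant hypothesis.

For the second link take $n=1$ and $X\sim\mathcal N(0,\sigma^2)$. Let $h_0,h_1,h_2$ be constant hypotheses with masses proportional to $\epsilon,\frac12,\frac12$. Set $H(h_0,x)=x$ and $H(h_1,x)=-x$, and let $H(h_2,x)$ be $x$ for $|x|\le\sigma$ and $-x$ otherwise. Each $H(h_i,X)$ has law $\mathcal N(0,\sigma^2)$. Since $\Delta=0$, we may take $\rho$ arbitrarily small, so the link would imply $\psi_{\lambda\Delta}(h_0)\le2\sigma^2$. But by monotone convergence

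$$\liminf_{\epsilon\to0}\psi_{\lambda\Delta}(h_0)\ge\ln\mathbb E\big[e^{2X}1\{X>\sigma\}\big]+\mathbb E\big[1\{|X|\le\sigma\}\ln\cosh X\big].$$

For $\sigma\ge1/2$ the first term is at least $2\sigma^2-\ln2$, and the second tends to infinity with $\sigma$.

Finally, optimizing $\lambda$ in Markov's inequality with (2), as in [M], gives $\hat\rho\big(2\sigma+\sqrt{4\sigma^2+2\ln(1/\delta)/n}\big)$, which exceeds the first bound in (3). Theorem 3.5 removes the term $2n\sigma^2$ from (2), and this yields the stated constant.
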